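\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\clip}{clip}

\title{The Price of Scale-Free Adaptivity:\\ Dimension Factors $d$, $\sqrt d$ and $1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much an adaptive optimizer must lose to gradient descent by ignoring the scale of each gradient coordinate, as Adam, LaProp, AdaBelief and MVN-Grad do when their stabilizers vanish. On an $L$-smooth function on $\R^d$ with initial gap $\Delta$, gradient descent reaches gradient norm $\tau$ in $O(N)$ steps, where $N=L\Delta/\tau^2$. For small $\tau$, the minimax complexity of scale-free methods is $\Theta(dN)$ if they are deterministic, $\Theta(\sqrt d\,N)$ if all coordinates share their random numbers, and $\Theta(N)$ if coordinates may also randomize independently. Thus no deterministic scale-free choice of normalizer, momentum or schedule improves on the worst case of sign descent by more than a constant. The $\sqrt d$ rate is attained by a simple variance-normalized method that uses one gradient and one random scalar per step. The dimension-free rate is attained, up to an additive $\widetilde O(d^6)$ queries, by an element-wise method that uses the symmetry of the Hessian to align the coordinates' units.
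\end{abstract}

\section{Introduction}

AdaGrad \cite{adagrad}, Adam \cite{adam} and many of their descendants divide each gradient coordinate by a statistic of its own history. Apart from a small stabilizer $\varepsilon$, this makes them \emph{scale-free}: multiplying one coordinate of all gradients by a positive constant leaves the iterates unchanged \cite{op}. Scale-freeness has been proposed as a reason for their success on deep networks \cite{zlco}. It also has a cost. A coordinate with a negligible gradient moves as far as an important one, and the standard nonconvex guarantees lose a factor of the dimension \cite{defossez}.

Patitucci and Mokhtari \cite{pm} call this behavior \emph{sign collapse} and attribute it to second-moment normalization. Their method, MVN-Grad, normalizes by a variance estimate. They prove a dimension-dependent lower bound for LaProp \cite{laprop} under one step-size schedule, and a dimension-free rate for MVN-Grad when the noise is isotropic and the estimate has settled at $\sigma^2\mathbf 1$. That hypothesis gives every coordinate the same unit. Their general bound, which does not use it, contains both $d$ and $1/\varepsilon$.

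This leaves the underlying question open. \emph{Can a scale-free method avoid sign collapse when no common unit is supplied?} A bound for one algorithm cannot rule this out, since another normalizer or another placement of momentum might do better.

\medskip\noindent\textbf{Contributions.}
We answer the question with matching upper and lower bounds over all scale-free methods (Theorem~\ref{thm:main}). The answer depends on how the method randomizes.
\begin{itemize}
\item \textbf{Deterministic Methods Pay $d$.} Every deterministic scale-free method needs $d(N-\frac12)$ queries, even with unlimited memory and communication between coordinates (Theorem~\ref{thm:det}). Sign descent is asymptotically optimal in this class within a factor of two.
\item \textbf{One Random Scalar Gives $\sqrt d$.} Normalizing by gradient differences and clipping at a random radius needs $O(\sqrt d\,N+d)$ queries. The method converges for every constant learning rate and EMA parameter, without a stabilizer or a gradient bound (Theorem~\ref{thm:rc}). A variant handles the high-SNR oracle of \cite{pm} (Corollary~\ref{cor:snr}).
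\item \textbf{Optimality of $\sqrt d$.} No scale-free method with shared randomness does better (Theorem~\ref{thm:shared}).
\item \textbf{Independent Randomness Removes the Factor.} An element-wise scale-free method needs only $O(N+d^6\log^3 d)$ queries (Theorem~\ref{thm:ex}).
\end{itemize}

\noindent\textbf{Additional related work.}
To our knowledge, no earlier scale-free method was known to achieve a factor $o(d)$ on this function class. Earlier lower bounds concern particular optimizers or other norms. Appendix~\ref{app:related} discusses them and credits the techniques we use.

\section{Proposed Algorithms}\label{sec:alg}

We minimize $F:\R^d\to\R$ from $x_0=0$. The gradient is $L$-Lipschitz in the Euclidean norm $\|\cdot\|$, and $F(0)-\inf F\le\Delta$. A point is \emph{$\tau$-stationary} if $\|\nabla F\|\le\tau$. Gradients are exact except in Corollary~\ref{cor:snr}. In the algorithms, operations on vectors are element-wise. We write $\clip(z,a)=\sign(z)\min\{|z|,a\}$, with the conventions $0/0=0$ and $c/0=\sign(c)\cdot\infty$ for $c\ne0$.

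\begin{algorithm}[t]
\caption{Randomly clipped variance normalization}\label{alg:rc}
\begin{algorithmic}[1]
\Require learning rate $\eta>0$, $\beta_2\in[0,1)$
\State $s_0\gets0$;\; $g_0\gets\nabla F(x_0)$
\For{$t=0,1,\dots$}
\State Draw a scalar $a_t>0$ with $\Pr(a_t>b)=e^{-b^2/(2\eta^2)}$
\State $z_t\gets g_t/\sqrt{s_t}$;\; $x_{t+1}\gets x_t-\clip(z_t,a_t)$
\State $g_{t+1}\gets\nabla F(x_{t+1})$;\; $\ell_t\gets|g_{t+1}-g_t|/a_t$
\State $s_{t+1,i}\gets\beta_2s_{t,i}+(1-\beta_2)\ell_{t,i}^2$ if $|z_{t,i}|>a_t$, and $s_{t+1,i}\gets s_{t,i}$ otherwise
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:rc} keeps the centered normalizer of AdaBelief \cite{adabelief} and MVN-Grad, with the previous gradient as the center. It clips the step at a random radius and measures deviations per unit radius. Only clipped coordinates update their normalizer.

Algorithm~\ref{alg:ex} is written for $L=\tau=1$. In general it is applied to $x\mapsto(L/\tau^2)F(\tau x/L)$, whose gap is at most $N$. To draw a \emph{probe along $(x,u)$}, sample $r\in[0,1]$ with density $2(1-r)$ and an independent $U\sim\mathcal N(0,I_d)$. Set $y=x+ru+\rho U$ and
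\[
\cH(v)=\frac{\nabla F(y+\mu v)-\nabla F(y)}{\mu}.
\]
For a horizon $T$, the parameters are
\begin{equation}\label{eq:par}
p=\lceil\log_2T\rceil,\quad \gamma=\frac1{d\sqrt{pT}},\quad \alpha=\frac{\gamma}{9pd},\quad \rho=\frac1{dT},\quad \mu=\frac{\rho}{d^2T}.
\end{equation}
One iteration costs seven gradient queries.

\begin{algorithm}[t]
\caption{Normalizer exchange}\label{alg:ex}
\begin{algorithmic}[1]
\State $x\gets0$;\; $B\gets0$;\; $Q\gets0$
\For{$t=0,\dots,T-1$}
\State $g\gets\nabla F(x)$;\; $P\gets\max\{B,Q\}$;\; $u\gets-\clip(g/P,1)$
\State Independently draw probes $\cH,\cH'$ along $(x,u)$ and a uniform $Z\in\{\pm1\}^d$
\State $w\gets\cH'(Z)$;\; $Y\gets\clip(w/P,\sqrt d)$
\State $Q\gets Q+\alpha\,\big(u\,\cH(u)-Pu^2\big)+\gamma\,\big(Y\,\cH(Z)-Z\,\cH(Y)\big)$
\State $B\gets\max\{B,|w|/\sqrt d\}$;\; $x\gets x+u$
\EndFor
\end{algorithmic}
\end{algorithm}

\medskip\noindent\textbf{Taxonomy of scale-free methods.}
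A \emph{method} chooses its queries by measurable maps $x_t=A_t(g_0,\dots,g_{t-1};\omega)$, where $g_k=\nabla F(x_k)$ and $\omega$ is a random seed. The maps may depend on $(d,L,\Delta,\tau)$, so any tuning is allowed. The method is \emph{scale-free} if
\[
A_t(Dg_0,\dots,Dg_{t-1};\omega)=A_t(g_0,\dots,g_{t-1};\omega)
\quad\text{for every positive diagonal matrix }D.
\]
We consider three classes of scale-free methods.
\begin{itemize}
\item \emph{Deterministic:} there is no seed. This includes sign descent, AdaGrad, RMSProp, Adam, LaProp, AdaBelief and MVN-Grad, with zero stabilizers and any schedules.
\item \emph{Shared randomness:} for each seed, $A_t$ commutes with permutations of the coordinates. This includes any common element-wise rule with random scalar step sizes, momenta or clipping radii, such as Algorithm~\ref{alg:rc}.
\item \emph{General randomness:} there is no further restriction. Algorithm~\ref{alg:ex} is in this class. Rescaling gradient coordinate $i$ rescales $w_i,B_i,Q_i,P_i$ and leaves $u_i,Y_i$ unchanged.
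\end{itemize}
For each class, consider the least $T$ such that some method in it, on every admissible $F$, has a $\tau$-stationary point among its first $T$ queries with probability at least $\frac12$. We denote these numbers by $T_{\rm det}$, $T_{\rm sh}$ and $T_{\rm gen}$. By rescaling $x$ and $F$, they depend only on $d$ and $N=L\Delta/\tau^2$.

\medskip\noindent\textbf{Why randomness matters.}

\noindent\textbf{\textit{(A) A shared radius.}}
An objective can rise between the queries of a deterministic method while showing the same gradient at all of them. A random radius exposes such rises. With the Rayleigh law of Algorithm~\ref{alg:rc}, the expected loss from underestimated curvature is paid for by the expected growth of $\sum_i\sqrt{s_{t,i}}$, which is bounded.

\noindent\textbf{\textit{(B) Independent signs.}}
In Algorithm~\ref{alg:ex}, the $\alpha$ term raises the normalizers when a step meets too much curvature. It may blame a coordinate whose normalizer is already large, and the $\gamma$ term corrects this. On a quadratic with Hessian $H$, ignoring clipping, its mean in coordinate $i$ is
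\[
\gamma\sum_jH_{ij}^2\Big(\frac1{P_i}-\frac1{P_j}\Big).
\]
These means sum to zero and move mass from large normalizers to small ones. Interacting coordinates thus compare their units although none sees another's gradient.

\section{Theoretical Guarantees}

Below, $c$ and $C$ are positive absolute constants. All proofs are in Appendix~\ref{app:theory}. Our main result combines the theorems of the next three subsections.

\begin{theorem}\label{thm:main}
For $d\ge20$ and $N\ge Cd$,
\[
d(N-\tfrac12)\le T_{\rm det}\le\lceil2dN\rceil,\qquad
c\sqrt d\,N\le T_{\rm sh}\le C\sqrt d\,N,\qquad
cN\le T_{\rm gen}\le C(N+d^6\log^3d).
\]
Each upper bound is attained by an element-wise method that stores $O(1)$ numbers per coordinate.
\end{theorem}

\subsection{Deterministic methods cannot avoid sign collapse}

\begin{theorem}\label{thm:det}
Let $d\ge1$ and $1\le T<1+d(N-\frac12)$. For every deterministic scale-free method there is an $L$-smooth $F$ with gap at most $\Delta$ such that $\|\nabla F(x_t)\|>\tau$ for all $t<T$. Conversely, sign descent with step $\tau/(Ld)$ succeeds within $\lceil2dN\rceil$ queries.
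\end{theorem}

The bound covers all four combinations of normalizer and ordering studied in \cite{pm}. It also survives small stabilizers.

\begin{corollary}\label{cor:eps}
Fix Adam, LaProp, AdaBelief or MVN-Grad, with $\beta_1\in(0,1)$, $\beta_2\in[0,1)$ and any learning-rate schedule. The lower bound of Theorem~\ref{thm:det} holds, on a single $F$, for all sufficiently small stabilizers $\varepsilon,\varepsilon_s\ge0$.
\end{corollary}

Hence a dimension-free guarantee for these methods must use either the stabilizer or an additional assumption, such as the isotropy assumed in \cite{pm}.

\subsection{Shared randomness and the $\sqrt d$ rate}

Let $\Lambda_i>0$ satisfy $|\partial_iF(x)-\partial_iF(y)|\le\Lambda_i\|x-y\|_\infty$ for all $x,y$. One can always take $\Lambda_i=L\sqrt d$.

\begin{theorem}\label{thm:rc}
For every $\eta>0$ and $\beta_2\in[0,1)$, Algorithm~\ref{alg:rc} satisfies
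\begin{equation}\label{eq:rc}
\E\sum_{t=0}^\infty\sum_{i=1}^d\min\Big\{\frac{g_{t,i}^2}{\Lambda_i},\ \eta|g_{t,i}|\Big\}
\le4\Delta+\frac{4\eta^2}{1-\beta_2}\sum_{i=1}^d\Lambda_i .
\end{equation}
In particular, $\nabla F(x_t)\to0$ almost surely. For $\eta=\tau/(L\sqrt d)$, the expected number of iterates that are not $\tau$-stationary is at most $4\sqrt d\,N+4d/(1-\beta_2)$.
\end{theorem}

For small gradients, the progress in \eqref{eq:rc} is that of gradient descent with step $1/\Lambda_i$ in coordinate $i$, although the method does not know $\Lambda_i$. This is the preservation of gradient magnitude sought in \cite{pm}, obtained with no assumption on the normalizer's trajectory.

\begin{corollary}\label{cor:snr}
Suppose that $g_t$ is unbiased for $\nabla F(x_t)$ given $x_t$ and all earlier randomness, and that $|g_{t,i}-\partial_iF(x_t)|\le\delta|\partial_iF(x_t)|$ for some $\delta<1$. Put $\theta=\frac{1-\delta}{1+\delta}$ and run Algorithm~\ref{alg:rc} with
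\[
z_t=\theta g_t/\sqrt{s_t},\qquad \ell_t=\big(\theta|g_t|-\sign(g_t)\,g_{t+1}\big)_+/a_t .
\]
Then \eqref{eq:rc} holds with $\theta g_t$ in place of $g_t$ and $2\Lambda_i$ in place of $\Lambda_i$. The bound on the number of non-stationary iterates holds up to a factor depending only on $\delta$.
\end{corollary}

\begin{theorem}\label{thm:shared}
If $d\ge20$ and $N\ge Cd$, then $T_{\rm sh}\ge c\sqrt d\,N$.
\end{theorem}

The hard instance gives each important coordinate $m\approx d/10$ copies with proportional but much smaller gradients. A method with shared randomness must move the copies together. Along the resulting diagonal, an $L$-smooth function can imitate one whose smoothness is of order $L\sqrt m$.

\subsection{A dimension-free leading term}

\begin{theorem}\label{thm:ex}
Let $d\ge2$ and $T\ge C(N+d^6\log^3d)$. A uniformly random one of the $T$ iterates of Algorithm~\ref{alg:ex} is $\tau$-stationary with probability at least $3/4$.
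\end{theorem}

\noindent\textbf{Challenges in the analysis.}
We must keep every $P_i$ below a constant multiple of $L$. A scale-free method cannot enforce this by truncation, because it cannot compare $P_i$ with $L$. The proof uses a potential that penalizes only large normalizers. The $\alpha$ term can raise this potential only through Hessian entries that join unequal normalizers. The exchange term lowers it through the same entries.

\section{Conclusion}

At high accuracy, scale-freeness costs a factor $d$ for deterministic methods, $\sqrt d$ under shared randomness, and a constant in general. A change of normalizer alone cannot remove the worst-case slowdown of sign descent, but normalizers built from gradient differences can once they are combined with randomization.

Our results concern Euclidean geometry and exact or high-SNR gradients. They do not cover additive noise, and we report no experiments. The $d^6$ term makes Algorithm~\ref{alg:ex} a complexity result rather than a practical optimizer. The smallest possible additive term remains open.

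\appendix
\section{Extended related work}\label{app:related}

\paragraph{Dimension dependence.}
Upper bounds with explicit dimension factors are known for Adam, AdaGrad and RMSProp \cite{defossez,ldl}. Our upper bound for sign descent is standard \cite{signsgd}. Jiang, Maladkar and Mokhtari \cite{jmm} prove lower bounds for AdaGrad and for deterministic first-order methods when stationarity is measured in $\ell_1$. Their second bound applies to gradient descent as well, so it does not measure a cost of scale-freeness. A dimension-dependent lower bound for sign descent with momentum appears in \cite{tale}. The dimension-free rate for Adam in \cite{peng} uses further conditions, including $\|\nabla F\|_1\asymp\sqrt d\,\|\nabla F\|$ along the trajectory.

\paragraph{Algorithmic ingredients.}
Step sizes based on gradient differences appear in \cite{mm,diff}. Randomizing the step length to relate function values to sampled gradients is used by Cutkosky, Mehta and Orabona \cite{cmo}. Our Rayleigh radius is a second-order analogue of the exponential scaling of Zhang and Cutkosky \cite{zc}. Random Hessian probes are used for diagonal preconditioning in \cite{esgd,adahessian}. We have not seen the exchange term elsewhere. Step 3 of its analysis follows the pattern of IMS localization in spectral theory.

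\paragraph{Lower-bound ingredients.}
Chewi, Bubeck and Salim \cite{cbs} answer every query with the same gradient in dimension one. Drori and Shamir \cite{ds} use smooth interpolation for nonconvex lower bounds, and our extension formula is from \cite{alm}. The factor $d$ comes from Lemma~\ref{lem:rank}. Our randomized lower bounds use the fixed-dimensional theorem of Zhou, Liu and Suzuki \cite{zls}; see also the concurrent work \cite{opw}. Those works allow unrestricted algorithms and give no dimension factor.

\section{Theory}\label{app:theory}

\subsection{Proof of Theorem~\ref{thm:det} and Corollary~\ref{cor:eps}}

Fix points $x_0=0,x_1,\dots,x_{T-1}$. A \emph{chain} is a sequence $y_0,\dots,y_k$ of these points, with $k\ge0$. Its weight for $g\in\R^d$ is
\[
\langle g,y_0-y_k\rangle-\frac L4\sum_{j=1}^k\|y_j-y_{j-1}\|^2 .
\]
Deleting a loop does not lower the weight. So the maximum weight $W(g)$ is attained on one of finitely many chains of distinct points, and $W$ is continuous.

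\begin{lemma}\label{lem:interp}
For each $g$ there is an $L$-smooth $F$ with $\nabla F(x_t)=g$ for all $t<T$ and with gap at most $W(g)+\|g\|^2/(2L)$.
\end{lemma}

\begin{proof}
Let $-f_t$ be the maximum weight of a chain ending at $x_t$, so that $-W(g)\le f_t\le0$. Appending $x_s$ to such a chain shows that
\[
f_s\le f_t+\langle g,x_s-x_t\rangle+\tfrac L4\|x_s-x_t\|^2 .
\]
Define $U_t^\pm(x)=f_t+\langle g,x-x_t\rangle\pm\frac L2\|x-x_t\|^2$. Since $\|x-x_s\|^2+\|x-x_t\|^2\ge\frac12\|x_s-x_t\|^2$, we have $U_s^-\le U_t^+$ for all $s,t$.

Put $q(x)=\frac L2\|x\|^2$, $G=\min_t(U_t^++q)$ and $F=G^{**}-q$, where $G^{**}$ is the closed convex envelope of $G$. The conjugate $G^*=\max_t(U_t^++q)^*$ is $\frac1{2L}$-strongly convex. Hence $G^{**}$ is convex and $2L$-smooth, and $F$ is $L$-smooth.

Each $U_t^-+q$ is an affine minorant of $G$, so $U_t^-\le F\le U_t^+$. This gives $F(x_t)=f_t$ and $\nabla F(x_t)=g$. Finally, $q-W(g)-\|g\|^2/(2L)$ is a convex minorant of $G$, and $F(0)=f_0\le0$. This bounds the gap.
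\end{proof}

The next lemma says that $T$ points cannot certify much descent along many coordinate axes at once.

\begin{lemma}\label{lem:rank}
$\sum_{i=1}^dW(\tau e_i)\le(T-1)\tau^2/L$.
\end{lemma}

\begin{proof}
For each $i$, take a maximizing chain of distinct points $y^i_0,\dots,y^i_{k_i}$ for $\tau e_i$. Let $m_{ij}=\min_{l\le j}(y^i_l)_i$. For $1\le j\le k_i$, put
\[
I_{ij}=[m_{ij},m_{i,j-1}],\qquad a_{ij}=m_{i,j-1}-m_{ij},\qquad b_{ij}=\|y^i_j-y^i_{j-1}\|>0 .
\]
Since $\sum_ja_{ij}\ge(y^i_0-y^i_{k_i})_i$, we have $W(\tau e_i)\le\sum_j(\tau a_{ij}-\frac L4b_{ij}^2)$.

Let $\Pi(x)$ be the vector whose $(i,j)$ entry is the projection of the $i$th coordinate of $x$ onto $I_{ij}$. For fixed $i$ these intervals have disjoint interiors, so $\Pi$ is $1$-Lipschitz. The vector $\Pi(y^i_{j-1})-\Pi(y^i_j)$ therefore has norm at most $b_{ij}$, and its $(i,j)$ entry equals $a_{ij}$. It lies in $V=\operatorname{span}\{\Pi(x_t)-\Pi(x_0):t<T\}$. Thus the orthogonal projection of the basis vector $e_{ij}$ onto $V$ has norm at least $a_{ij}/b_{ij}$. Taking the trace of the projection gives
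\[
T-1\ge\dim V\ge\sum_{i,j}\frac{a_{ij}^2}{b_{ij}^2}
\ge\frac L{\tau^2}\sum_{i,j}\Big(\tau a_{ij}-\frac L4b_{ij}^2\Big),
\]
where the last step uses $(a/b-Lb/(2\tau))^2\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Let $x_0,\dots,x_{T-1}$ be the queries made when every answer is $\mathbf 1$. By scale-freeness, the queries are the same when every answer is a fixed vector $g$ with positive entries. Lemma~\ref{lem:rank} gives an index $i$ with
\[
W(\tau e_i)+\frac{\tau^2}{2L}\le\frac{\tau^2}L\Big(\frac{T-1}d+\frac12\Big)<\Delta .
\]
For small $\xi>0$, the vector $g=\tau e_i+\xi\mathbf 1$ has positive entries and norm greater than $\tau$, and it satisfies $W(g)+\|g\|^2/(2L)\le\Delta$. Lemma~\ref{lem:interp} supplies $F$.

For the upper bound, a sign step of size $\eta=\tau/(Ld)$ from a point that is not $\tau$-stationary lowers $F$ by more than $\eta\tau-Ld\eta^2/2=\tau^2/(2Ld)$. Fewer than $2dN$ such steps can occur consecutively from $x_0$.
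\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:eps}]
Take the function constructed for zero stabilizers, defining a quotient to be zero when its denominator vanishes. On its trajectory no denominator vanishes, because $g$ has positive entries and its deviation from the mean estimate after $t$ updates is $\beta_1^tg$. The first $T$ iterates are therefore continuous in $(\varepsilon,\varepsilon_s)$ at $(0,0)$, and the strict inequalities persist.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rc} and Corollary~\ref{cor:snr}}

\begin{proof}[Proof of Theorem~\ref{thm:rc}]
Let $P_{t,i}=\sqrt{s_{t,i}}$. Since $\|x_{t+1}-x_t\|_\infty\le a_t$, we have $\ell_{t,i}\le\Lambda_i$ and hence $P_{t,i}\le\Lambda_i$. Condition on the past and drop the index $t$. Write $x(b)=x-\clip(z,b)$, and let $\ell_i(b)$ be the value of $\ell_i$ when $a=b$. For $b<|z_i|$,
\begin{equation}\label{eq:slope}
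-\sign(g_i)\,\partial_iF(x(b))\le-|g_i|+b\,\ell_i(b).
\end{equation}
Let $S(b)=e^{-b^2/(2\eta^2)}$, so that $a$ has density $bS(b)/\eta^2$. Coordinate $i$ of $x(b)$ moves only while $b<|z_i|$. By Fubini's theorem and \eqref{eq:slope},
\begin{align*}
\E F(x(a))-F(x)&=\int_0^\infty S(b)\,\frac{d}{db}F(x(b))\,db
\le\sum_i\int_0^{|z_i|}S(b)\big(-|g_i|+b\,\ell_i(b)\big)\,db\\
&=-\sum_i\int_0^\infty S(b)(|g_i|-bP_i)_+\,db
+\eta^2\sum_i\E\big[(\ell_i(a)-P_i)\mathbf 1_{a<|z_i|}\big].
\end{align*}
By concavity of the square root, the updated normalizer satisfies
\[
P_i^+-P_i\ge(1-\beta_2)(\ell_i(a)-P_i)\mathbf 1_{a<|z_i|}.
\]
Restricting the integral to $b\le\min\{\eta,|g_i|/\Lambda_i\}$ and using $e^{-1/2}\ge\frac12$ gives
\[
\int_0^\infty S(b)(|g_i|-bP_i)_+\,db\ge\tfrac14\min\{g_i^2/\Lambda_i,\ \eta|g_i|\}.
\]
So the potential $F(x_t)-\frac{\eta^2}{1-\beta_2}\sum_iP_{t,i}$ decreases in expectation by at least the sum of these terms. It starts at $F(0)$ and is at least $\inf F-\frac{\eta^2}{1-\beta_2}\sum_i\Lambda_i$. Telescoping proves \eqref{eq:rc}. The series in \eqref{eq:rc} is then almost surely finite, so $g_t\to0$.

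Finally, considering separately whether some $|g_i|$ exceeds $\tau$ shows that
\begin{equation}\label{eq:huber}
\|g\|>\tau\quad\Longrightarrow\quad\sum_i\min\{g_i^2,\ \tau|g_i|\}\ge\tau^2 .
\end{equation}
With $\Lambda_i=L\sqrt d$ and $\eta=\tau/(L\sqrt d)$, each non-stationary iterate thus contributes at least $\tau^2/(L\sqrt d)$ to \eqref{eq:rc}. Dividing by this quantity gives the count.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:snr}]
The oracle preserves signs, and $v\mapsto v-\delta|v|$ is increasing and $2$-Lipschitz. Therefore
\[
\sign(g_{t,i})\,g_{t+1,i}\ge(1-\delta)|\partial_iF(x_t)|-2\Lambda_ia_t\ge\theta|g_{t,i}|-2\Lambda_ia_t,
\]
and $\ell_{t,i}\le2\Lambda_i$. Condition on the past including $g_t$, and let $\ell_i(b)$ be the mean of $\ell_{t,i}$ given $a_t=b$. By unbiasedness, \eqref{eq:slope} holds with $\theta|g_i|$ in place of $|g_i|$. The rest of the proof is unchanged. For the count, use $\theta|g_{t,i}|\ge\theta(1-\delta)|\partial_iF(x_t)|$.
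\end{proof}

\subsection{Proof of Theorem~\ref{thm:shared}}

We use the following result.

\begin{theorem}[{\cite[Theorem 7]{zls}}]\label{thm:zls}
For each $\nu\in(0,1]$ there are $c_\nu,\kappa_\nu>0$ with the following property. Let $n\ge7$ and $0<\kappa\le\kappa_\nu$. Consider the $C^1$ functions $h:\R^n\to\R$ with $h(0)-\inf h\le1$ and $\|\nabla h(x)-\nabla h(y)\|\le\|x-y\|^\nu$. A randomized algorithm that, for every such $h$, outputs a point with $\|\nabla h\|<\kappa$ with probability at least $\frac12$ needs at least $c_\nu\kappa^{-\min\{(n-1)/3,\,1+1/\nu\}}$ value-and-gradient queries in the worst case.
\end{theorem}

Our construction needs hard smooth functions whose gradients are much smaller than smoothness alone allows. We obtain them from the case $\nu=\frac12$, $n=10$.

\begin{lemma}\label{lem:hard}
There are absolute constants $K\ge1$ and $c,\kappa_0>0$ such that the following holds for $0<\kappa\le\kappa_0$. Let $\mathcal G_\kappa$ consist of the $(K/\kappa)$-smooth $f:\R^{10}\to\R$ with
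\[
f(0)-\inf f\le K,\qquad \|\nabla f(x)\|^2\le K\big(1+f(x)-\inf f\big)\quad\text{for all }x .
\]
Suppose a randomized gradient algorithm queries a $\kappa$-stationary point within $T$ queries, with probability at least $\frac12$, on every $f\in\mathcal G_\kappa$. Then $T\ge c\kappa^{-3}$.
\end{lemma}

\begin{proof}
Let $h$ be as in Theorem~\ref{thm:zls} with $\nu=\frac12$ and $n=10$, and let $h_y$ denote its tangent affine function at $y$. Put $r=\kappa^2$. Fix a smooth $\pi\ge0$, compactly supported in $(-1,1)^{10}$, whose integer translates sum to one. Define
\[
f=\sum_{y\in r\mathbb Z^{10}}\pi_yh_y,\qquad \pi_y(x)=\pi\big((x-y)/r\big).
\]
A given $x$ lies in the support of at most $2^{10}$ of the $\pi_y$. For those $y$, the affine function $h_y-h_x$ has value $O(r^{3/2})$ at $x$ and gradient $O(r^{1/2})$. The $j$th derivatives of $\pi_y$ are $O(r^{-j})$. Differentiating $f-h_x=\sum_y\pi_y(h_y-h_x)$ at $x$ gives, uniformly in $x$ and $h$,
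\[
|f-h|=O(\kappa^3),\qquad\|\nabla f-\nabla h\|=O(\kappa),\qquad\|\nabla^2f\|=O(1/\kappa).
\]
A step of length $\|\nabla h(x)\|^2$ against the gradient lowers $h$ by at least $\|\nabla h(x)\|^3/3$. Hence $\|\nabla h\|^2\le1+\|\nabla h\|^3\le1+3(h-\inf h)$. It follows that $f\in\mathcal G_\kappa$ for an absolute $K$.

Run the given algorithm on $f$, using at most $2^{10}T$ queries to $h$, and output the query with the smallest $\|\nabla f\|$. With probability at least $\frac12$, it has $\|\nabla h\|=O(\kappa)$. Theorem~\ref{thm:zls} now gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shared}]
\textbf{Step 1: Construction.}
Let $m=\lfloor d/10\rfloor-1\ge d/30$ and $k=\sqrt m$. Define $\kappa$ by $N=72K^2/(k\kappa^3)$. If $N\ge Cd$ with $C$ large, then $\kappa\le\min\{\kappa_0,1/k\}$, and so $\lambda:=K/(\kappa k)\ge K$.

Split $10(m+1)$ of the coordinates into blocks $y,z_1,\dots,z_m\in\R^{10}$ and ignore the others. Write $\bar z=\frac1m\sum_jz_j$ and $v=y-\bar z$. For $f\in\mathcal G_\kappa$, define
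\[
F=(1-k)f(\bar z)+k\,f\Big(\bar z+\frac v{2k}\Big)+\lambda\|v\|^2 .
\]

\textbf{Step 2: Smoothness and gap.}
The linear maps $\bar z$, $\bar z+v/(2k)$ and $v$ have norms at most $1/k$, $2/k$ and $\sqrt2$. As $f$ is $k\lambda$-smooth, $F$ is $(\lambda+4\lambda+4\lambda)$-smooth. Smoothness of $f$ also gives
\[
F\ge f(\bar z)+\tfrac12\langle\nabla f(\bar z),v\rangle+\tfrac78\lambda\|v\|^2
\ge f(\bar z)-\frac{\|\nabla f(\bar z)\|^2}{14\lambda}\ge\inf f-1,
\]
where the last step uses $\lambda\ge K$ and the definition of $\mathcal G_\kappa$. Since $F(0)=f(0)$, the function $F$ is admissible for $(L,\Delta,\tau)=(9\lambda,2K,\kappa/2)$. These parameters satisfy $L\Delta/\tau^2=N$.

\textbf{Step 3: The queries stay on the diagonal.}
On the diagonal $y=z_1=\dots=z_m$,
\[
\nabla_yF=\tfrac12\nabla f(y),\qquad\nabla_{z_j}F=\tfrac1{2m}\nabla f(y).
\]
Fix the seed of a method with shared randomness, and suppose all queries so far lie on the diagonal. Multiply the $z$-coordinates of all past gradients by $2m$. By scale-freeness, this does not change the next query. The rescaled history is invariant under permutations of the $m+1$ blocks, so the next query is invariant too. By induction, every query lies on the diagonal.

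The method can therefore be simulated with one gradient of $f$ per query. A query with $\|\nabla F\|\le\kappa/2$ has $\|\nabla f(y)\|\le\kappa$. Lemma~\ref{lem:hard} gives $T_{\rm sh}\ge c\kappa^{-3}=ckN/(72K^2)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ex}}

\paragraph{Proof overview.}
Step 1 shows that the probes act on average like one symmetric matrix. Steps 2--4 show that the normalizers stay below an absolute constant. Step 5 charges all loss from curvature to the growth of $\sum_iQ_i$.

\begin{proof}
We take $L=\tau=1$. For large $C$, the choices \eqref{eq:par} give $p\ge12$, $\gamma d^3\le1$ and $\alpha d^2\le1$. Write the increment of $Q$ as $\zeta=\alpha R+\gamma J$, where
\[
R_i=u_i\cH(u)_i-P_iu_i^2,\qquad J_i=Y_i\cH(Z)_i-Z_i\cH(Y)_i .
\]
Let $\E_t$ denote expectation given the state at the start of iteration $t$. A superscript $+$ marks updated values.

\textbf{Step 1: The probes.}
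Let $F_\rho(x)=\E F(x+\rho U)$. This function is $1$-smooth, has gap at most $N+1$, and satisfies $\|\nabla F_\rho-\nabla F\|\le\rho\sqrt d$. The identity $\nabla^2F_\rho(x)v=\rho^{-1}\E[\langle U,v\rangle\nabla F(x+\rho U)]$ shows that its Hessian is $\rho^{-1}$-Lipschitz. The matrix
\[
H=\int_0^12(1-r)\,\nabla^2F_\rho(x+ru)\,dr
\]
is symmetric, with $\|H\|\le1$. For every fixed $v$ with $\|v\|\le d$,
\begin{equation}\label{eq:probe}
\|\cH(v)\|\le\|v\|,\qquad\|\E_t\cH(v)-Hv\|\le\mu\|v\|^2/\rho\le1/T .
\end{equation}
The same holds for $\cH'$. We have $\|u\|,\|Z\|\le\sqrt d$ and $\|Y\|\le d$, and each probe is independent of the vectors to which it is applied. Since $|w_i|\le\sqrt d$, we always have $0\le B_i\le1$. Taylor's formula gives
\begin{equation}\label{eq:taylor}
F_\rho(x+u)-F_\rho(x)\le\langle g,u\rangle+\tfrac12u^\top Hu+1/T .
\end{equation}

\textbf{Step 2: The exchange term.}
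Let $\chi(q)=\min\{(q-2)_+,1\}$, and set
\[
\chi_i=\chi(Q_i),\qquad\psi_i=\chi_i^p,\qquad
\mathcal D=\sum_{i,j}H_{ij}^2(\psi_i^2-\psi_j^2)(\chi_i-\chi_j)\ge0 .
\]
Note that $\psi_i>0$ implies $P_i>2$. Put $\bar P_j=\max\{P_j,1\}$, $b_j=\E_t[B_j^+-B_j]$ and $M_{ji}=\E_t[Y_jZ_i]$. Then $|M_{ji}|\le\sqrt d$. Also, including when $P_j=0$,
\[
|P_jY_j-w_j|=\big(|w_j|-\sqrt d\,P_j\big)_+\le\sqrt d\,(B_j^+-B_j).
\]
By \eqref{eq:probe}, the error $e_{ji}=P_jM_{ji}-H_{ij}$ therefore satisfies $|e_{ji}|\le1/T+\sqrt d\,b_j$. If $P_j\ge1$, there is no clipping and $|e_{ji}|\le1/T$. We claim that
\begin{equation}\label{eq:cool}
H_{ij}M_{ji}\ge H_{ij}^2/\bar P_j-3\sqrt d\,|e_{ji}| .
\end{equation}
For $P_j\ge1$ this follows from $|H_{ij}|\le1$. For $P_j<1$,
\[
H_{ij}M_{ji}=P_jM_{ji}^2-e_{ji}M_{ji}\ge(H_{ij}+e_{ji})^2-\sqrt d\,|e_{ji}|\ge H_{ij}^2-3\sqrt d\,|e_{ji}| .
\]
If $\psi_i>0$, we also have $H_{ij}M_{ij}\le H_{ij}^2/\bar P_i+1/T$. For such $i$, \eqref{eq:probe} and \eqref{eq:cool} yield
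\begin{align*}
\E_tJ_i&\le\sum_jH_{ij}(M_{ij}-M_{ji})+\frac{2\sqrt d}T\\
&\le\sum_jH_{ij}^2\Big(\frac1{\bar P_i}-\frac1{\bar P_j}\Big)+\frac{6d^{3/2}}T+3d\sum_jb_j .
\end{align*}
If $\chi_i>\chi_j$, then $\bar P_i\ge2+\chi_i$ and $\bar P_j\le2+\chi_j$, so $1/\bar P_j-1/\bar P_i\ge(\chi_i-\chi_j)/9$. Multiply the last display by $\gamma\psi_i^2$, sum over $i$, and symmetrize in $(i,j)$. Using $\gamma d^3\le1$, we obtain
\begin{equation}\label{eq:J}
\gamma\sum_i\psi_i^2\,\E_tJ_i\le-\frac\gamma{18}\mathcal D+\frac6T+\frac3d\sum_jb_j .
\end{equation}

\textbf{Step 3: The curvature term.}
By $\|H\|\le1$, the inequality $ab\le a^2+b^2/4$, and Cauchy--Schwarz,
\begin{align*}
\sum_i\psi_i^2u_i(Hu)_i
&=\sum_{i,j}\psi_iu_iH_{ij}\psi_ju_j+\sum_i\psi_iu_i\sum_jH_{ij}(\psi_i-\psi_j)u_j\\
&\le2\sum_i\psi_i^2u_i^2+\frac d4\sum_{i,j}H_{ij}^2(\psi_i-\psi_j)^2 .
\end{align*}
The first term is at most $\sum_i\psi_i^2P_iu_i^2$. For the second, suppose $\chi_i\ge\chi_j$. If $\chi_i\ge\frac12$, then
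$\psi_i-\psi_j\le p\chi_i^{p-1}(\chi_i-\chi_j)\le2p\,\psi_i(\chi_i-\chi_j)$.
Otherwise $\psi_i\le2^{-p}$. In both cases
\[
(\psi_i-\psi_j)^2\le2p(\psi_i^2-\psi_j^2)(\chi_i-\chi_j)+4^{-p}.
\]
Since $\sum_{i,j}H_{ij}^2\le d$, it follows from \eqref{eq:probe} and \eqref{eq:par} that
\begin{equation}\label{eq:R}
\alpha\sum_i\psi_i^2\,\E_tR_i\le\frac{\alpha pd}2\mathcal D+\alpha d^24^{-p}+\frac{\alpha\sqrt d}T
\le\frac\gamma{18}\mathcal D+\frac2T .
\end{equation}

\textbf{Step 4: The normalizers stay bounded.}
Let $\phi(q)=\int_{-\infty}^q\chi(s)^{2p}\,ds$. Then $\phi(q)\ge(q-3)_+$, $\phi'(Q_i)=\psi_i^2$, and $\phi'$ is $2p$-Lipschitz. Define
\[
\Phi=\sum_i\phi(Q_i)+\frac3d\sum_i(1-B_i)\ge0,\qquad\text{so that }\Phi_0=3 .
\]
Let $T'$ be the first $t\le T$ with $\max_iQ_{t,i}>103$, or $T$ if there is none. For $t<T'$, all $P_i\le103$, and \eqref{eq:probe} gives
\[
\|\zeta\|\le104\,\alpha\sqrt d+2\gamma d\le3\gamma d,\qquad\text{hence}\qquad p\|\zeta\|^2\le9/T .
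\]
Now use $\phi(Q_i+\zeta_i)\le\phi(Q_i)+\psi_i^2\zeta_i+p\zeta_i^2$ and add \eqref{eq:J} and \eqref{eq:R}. The terms in $\mathcal D$ cancel, and the terms in $b_j$ cancel against the second part of $\Phi$. Thus $\E_t\Phi^+\le\Phi+17/T$ for $t<T'$. Summing gives $\E\Phi_{T'}\le20$. Since $T'<T$ implies $\Phi_{T'}>100$,
\begin{equation}\label{eq:stop}
\Pr(T'<T)\le\tfrac15,\qquad\E\sum_iQ_{T',i}\le3d+20\le23d .
\end{equation}

\textbf{Step 5: Descent.}
Since $\langle Y,HZ\rangle=\langle Z,HY\rangle$, \eqref{eq:probe} gives $\sum_i\E_tJ_i\ge-2d/T$. Hence
\[
\sum_i\E_t\zeta_i\ge\alpha\Big(u^\top Hu-\sum_iP_iu_i^2\Big)-\frac3T .
\]
Substitute this into \eqref{eq:taylor} and use $P_iu_i^2\le|g_iu_i|=-g_iu_i$:
\[
F_\rho(x+u)-F_\rho(x)\le-\frac12\sum_i|g_iu_i|+\frac1{2\alpha}\Big(\sum_i\E_t\zeta_i+\frac3T\Big)+\frac1T .
\]
Summing over $t<T'$ and applying \eqref{eq:stop},
\[
\E\sum_{t<T'}\sum_i|g_{t,i}u_{t,i}|\le2N+4+\frac{23d+3}\alpha\le2N+\frac{30d}\alpha .
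\]
For $t<T'$ we have $|g_iu_i|\ge\min\{g_i^2,|g_i|\}/103$. By \eqref{eq:huber}, the expected number of non-stationary iterates before $T'$ is at most
\[
103\big(2N+270\,p^{3/2}d^3\sqrt T\big).
\]
This is at most $T/20$ when $T\ge C(N+d^6\log^3d)$ with $C$ large. A uniformly random iterate thus fails with probability at most $\frac15+\frac1{20}=\frac14$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Theorem~\ref{thm:det} gives both bounds on $T_{\rm det}$. The bounds on $T_{\rm sh}$ follow from Theorem~\ref{thm:shared}, and from Theorem~\ref{thm:rc} with $\beta_2=0$ and Markov's inequality. The bounds on $T_{\rm gen}$ follow from Theorem~\ref{thm:zls} with $\nu=1$ and from Theorem~\ref{thm:ex}.\qed

\end{document}
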